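# Ordering formulations for the subtree of a tree problem beyond the depth first ordering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Agra, Gouveia and Requejo modelled the rooted subtrees of a tree with at most $K$ nodes by variables giving the position of each selected node. When positions follow a depth first numbering, they described the convex hull by $\mathcal O(nK)$ inequalities. We ask which other numberings allow a small description. For every numbering in which each node comes after its predecessor, we define a width $\mu$. The convex hull has an extended formulation of size $n^{\mathcal O(\mu)}$ for every $K$, and for $K\ge n$ every extended formulation has size $2^{\Omega(\mu^{1/160})}$. For breadth first numberings and $K\ge n$, the minimum size is $n^{\Theta(\log n)}$ on complete binary trees and can be $2^{\Omega(\sqrt n)}$ on other trees.

**Keywords:** *subtree of a tree problem, ordering variables, extended formulations, correlation polytope, treewidth*

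## 1 Introduction

Let $T$ be a tree on $V=\{0,1,\dots,n\}$, $n\ge2$, with root $0$, and let $p_j$ be the predecessor of node $j$. The numbering is part of the data, and we assume throughout that $p_j<j$. A *subtree* is a set $S\subseteq V$ that contains the root and the predecessor of each of its other nodes. The *ordering variable* $x_i^k$ equals $1$ if $i$ is the $k$-th smallest node of $S$, and $0$ otherwise. The *ordering polytope* is

$$O(T,K)=\operatorname{conv}\{(x_i^k): S\text{ is a subtree},\ |S|\le K\}.$$

The sums $x_i=\sum_k x_i^k$ project it onto the polytope of the Cardinality Constrained Subtree of a Tree Problem (CSTP), studied in [2]. For a Depth First Ordering (DFO) of the nodes, Agra et al. [3] showed that $O(T,K)$ is described by

$$x_0^1=1,\qquad x\ge0,\qquad \sum_{j=p_i+1}^{i}x_j^k\le\sum_{j=p_i}^{i-1}x_j^{k-1},\quad i=1,\dots,n,\ k=2,\dots,K,$$

once the variables that vanish on all solutions are set to zero.

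This system also solves problems in which the profit of a node depends on its position. In such problems, however, the order is usually imposed: selected jobs may be served by release date, or selected data sent level by level. We therefore ask *for which numbered trees the ordering polytope has a small linear formulation*, allowing additional variables.

We know of no earlier work on this question. The closest general results concern treewidth. Formulations for constraint satisfaction problems [9] give polynomial size when $T$ together with the path $0,1,\dots,n$ has bounded treewidth. Aboulker et al. [1] showed that treewidth governs the size of formulations for correlation polytopes of graphs. It does not govern ordering polytopes: we give examples with treewidth $\Omega(\sqrt n)$ and formulations of polynomial size.

The appropriate parameter, the width $\mu$, lets each solution choose its own decomposition of $V$. Marx [11] used different decompositions for different parts of a solution set in constraint satisfaction. We give a formulation of size $n^{\mathcal O(\mu)}$ and, for $K\ge n$, a lower bound $2^{\Omega(\mu^{1/160})}$. Both bounds hold for each individual numbered tree. Hence a family of numbered trees has formulations of quasi-polynomial size for all $K$ if and only if its width is polylogarithmic. The lower bounds concern the ordering polytope, not its projection onto the variables $x_i$.

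Section 2 defines the width and gives the formulation. Section 3 relates ordering variables to correlation polytopes and treats the Breadth First Ordering (BFO). Section 4 proves the general lower bound.

We write $\operatorname{xc}(P)$ for the least number of inequalities in a linear extended formulation of $P$, $\operatorname{tw}(G)$ for the treewidth of $G$, and $T_z$ for the set consisting of $z$ and its descendants. We put $O(T)=O(T,n+1)$. This polytope has one more vertex than $O(T,n)$, so $\operatorname{xc}(O(T,n))\ge\operatorname{xc}(O(T))-1$. We state lower bounds for $O(T)$ only.

## 2 The width of a numbered tree and a hyperpath formulation

For $U\subseteq V$, let $\partial U$ be the set of $i\in\{-1,\dots,n\}$ such that exactly one of $i$ and $i+1$ belongs to $U$. Note that $\partial U$ determines $U$. We say that $U$ *splits* a set of nodes, or an edge, that meets both $U$ and $V\setminus U$.

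Divide $V$ into two nonempty parts, and continue dividing the parts until only singletons remain. The family of all sets that occur is a *decomposition* (a rooted version of a carving [14]). For a subtree $S$, every component of $T-S$ is a set $T_z$. Let $s_S(U)$ be the number of these components that $U$ splits. The *width* of $T$ is

$$\mu=\max_{S}\ \min_{\mathcal D}\ \max_{U\in\mathcal D}\ \bigl(|\partial U|+s_S(U)\bigr),\tag{1}$$

where $S$ ranges over subtrees and $\mathcal D$ over decompositions.

A BFO numbers the nodes level by level, each level following the order of the predecessors.

**Proposition 2.1** *We have $\mu\le3$ for a DFO, and for any numbering of a caterpillar rooted at an end of its spine. We have $\mu\le2h+3$ for a BFO of a tree of height $h$.*

*Proof.* The initial segments of a linear order of $V$, together with the singletons, form a decomposition. A singleton contributes at most $3$ to (1).

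In the first two cases, use the given numbering, whose initial segments have $|\partial U|=2$. For a DFO the components of $T-S$ are disjoint intervals. For a caterpillar at most one component has more than one node. In both cases $s_S(U)\le1$.

For a BFO, use the depth first order with the same order of siblings. An initial segment splits at most one component and meets each of the $h+1$ levels in an interval. ∎

Consider a caterpillar with $m^2$ spine nodes, numbered first, and one leaf attached to each. Cut the spine into $m$ equal blocks. Number the first leaf of every block, then the second leaf of every block, and so on. The union of this tree and the path $0,\dots,n$ has a $K_{m,m}$ minor, although $\mu\le3$.

The formulation comes from a dynamic program that searches for the subtree and its decomposition together, as parsers do with tuples of intervals [13]. A *state* is a triple $(U,g,Z)$ with

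$$\emptyset\ne U\subseteq V,\qquad |\partial U|\le\mu,\qquad g:\partial U\to\{0,\dots,K\},\qquad Z\subseteq V\setminus\{0\},\qquad |Z|\le\mu .$$

The value $g(i)$ represents $|S\cap\{0,\dots,i\}|$, and $Z$ lists the top nodes of the unfinished components. A state with $U=V$ is *final* and must have $g(-1)=0$. A state with $U=\{v\}$ must be of one of two kinds:

- it *accepts* $v$: $g(v)=g(v-1)+1$ and $Z=\emptyset$;
- it *rejects* $v$: $g(v)=g(v-1)$ and $Z=\{z\}$ with $v\in T_z$.

A *merge* uses two states $(U_1,g_1,Z_1)$ and $(U_2,g_2,Z_2)$ such that

(a) $U_1\cap U_2=\emptyset$, and $g_1=g_2$ on $\partial U_1\cap\partial U_2$;

(b) if $z\in Z_1$ and $T_z$ meets $U_2$ then $z\in Z_2$, and symmetrically.

It produces the triple with $U=U_1\cup U_2$, with $g$ inherited from $g_1$ and $g_2$, and with $Z=\{z\in Z_1\cup Z_2:T_z\not\subseteq U\}$. This triple must itself be a state.

Take a variable $\lambda_\sigma\ge0$ for each state $\sigma$ and a variable $\lambda_m\ge0$ for each merge $m$. The model is

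$$\begin{aligned}
\text{(HP)}\qquad &\sum_{\sigma\text{ final}}\lambda_\sigma=1, &&&&(2)\\
&\lambda_\sigma=\sum_{m\text{ produces }\sigma}\lambda_m &&\text{for }\sigma\text{ with }|U|>1, &&(3)\\
&\lambda_\sigma=\sum_{m\text{ uses }\sigma}\lambda_m &&\text{for }\sigma\text{ with }U\ne V, &&(4)\\
&x_v^k=\sum_{\sigma\text{ accepts }v,\ g(v)=k}\lambda_\sigma &&\text{for all }v,k. &&(5)
\end{aligned}$$

**Theorem 2.2** *For every $K\le n+1$, the feasible set of HP projects onto $O(T,K)$. Hence $\operatorname{xc}(O(T,K))\le2(n+3)^{6\mu}$.*

*Proof.* A *derivation* is a binary tree of merges leading from singleton states to a final state. The following properties hold at each of its states, by (b) and induction:

- for $z\in Z$, all nodes of $T_z\cap U$ are rejected;
- each rejected node of $U$ lies in a set $T_z$ such that either $z\in Z$, or $T_z\subseteq U$ and all of $T_z$ is rejected.

At the final state these properties show that the accepted nodes form a subtree $S$. For $0\le i<n$, the values given to $g(i)$ at $\{i\}$ and at $\{i+1\}$ are retained until these nodes are merged, and then (a) makes them equal. Thus $g(i)=|S\cap\{0,\dots,i\}|$ throughout. In particular $|S|\le K$, and the accepting states record the correct positions.

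Conversely, let $S$ be a subtree with $|S|\le K$, and take a decomposition attaining the minimum in (1) for $S$. Give each of its sets $U$ the true counts $g$. For $|U|>1$, let $Z$ consist of the top nodes of the components split by $U$. For a rejected singleton, use the top node of its component. This is a derivation, and its incidence vector satisfies (2)–(5).

The rest is the hyperpath argument of Martin et al. [10]. Given a feasible $\lambda$, draw a final state according to (2). Repeatedly expand each nonsingleton state $\sigma$ by a merge $m$ producing it, chosen with probability $\lambda_m/\lambda_\sigma$. By (3), (4) and induction on decreasing $|U|$, each state $\sigma$ occurs with probability $\lambda_\sigma$. By (5), $x$ is the expected ordering vector of the resulting subtree.

Finally, there are at most $(n+3)^{3\mu}$ states, and a merge is determined by two of them. ∎

## 3 Ordering variables and the correlation polytope

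The *correlation polytope* $\operatorname{COR}(G)$ of a graph $G$ is the convex hull of the vectors $\bigl((y_v)_{v\in V(G)},(y_uy_v)_{uv\in E(G)}\bigr)$ with $y$ binary. We use two known bounds:

$$\operatorname{xc}(\operatorname{COR}(K_m))\ge1.5^m,\tag{6}$$

$$\operatorname{xc}(\operatorname{COR}(G))\ge2^{\Omega(\operatorname{tw}(G)^{1/10})}.\tag{7}$$

Bound (6) is due to Kaibel and Weltge [7]. For (7), Aboulker et al. [1] proved that $\operatorname{xc}(\operatorname{COR}(G))$ does not increase on taking minors and is $2^{\Omega(m)}$ for the $m\times m$ grid. By Chuzhoy and Tan [4], $G$ has a grid minor of side $\Omega(\operatorname{tw}(G)^{1/10})$.

We say that $T$ *encodes* $G$ if $\operatorname{COR}(G)$ is an affine image of a face of $O(T)$. As in [5], this implies $\operatorname{xc}(O(T))\ge\operatorname{xc}(\operatorname{COR}(G))$.

For a subtree $S$, let $c_i=|S\cap\{0,\dots,i\}|$ and $c_{-1}=0$. A *local condition* is any restriction on one pair $(c_{i-1},c_i)$. A *tie* is a condition $x_{p_j}=x_j$.

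**Proposition 3.1** *On the vertices of $O(T)$, every function of one pair $(c_{i-1},c_i)$ is affine in the ordering variables. The subtrees satisfying given local conditions and ties are the vertices of a face.*

*Proof.* For $k\ge1$, the indicator of $c_i\ge k$ is $\sum_{j\le i}x_j^k$, so the indicator of $c_i=k$ is affine. The indicator of $(c_{i-1},c_i)=(k-1,k)$ is $x_i^k$, and that of $(k,k)$ follows by subtraction. Each local condition or tie therefore sets to zero an affine function that is nonnegative on $O(T)$. ∎

Fixing a node in or out of the solution is a local condition. Once some nodes are fixed, we write $r_i$ for the number of selected *unfixed* nodes in $\{0,\dots,i\}$. It differs from $c_i$ by a constant, so Proposition 3.1 also applies to $(r_{i-1},r_i)$.

**Proposition 3.2** *Let $T$ be numbered by a BFO, and let $h,b\ge1$ be integers. Suppose that $T$ has $2h4^b$ disjoint descending paths, each consisting of one node from each of the same $h$ consecutive levels. Then $T$ encodes $K_{hb}$.*

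*Proof.* Call these levels $1,\dots,h$, and let $D=2^b$. The paths appear in the same order on each level. From left to right, form groups of paths

$$A_1,\dots,A_h,\quad B_1,B_1',\dots,B_h,B_h',\quad A_1',\dots,A_h'.$$

Each $A_i$ and $A_i'$ has $D(D-1)$ paths, and each $B_j$ and $B_j'$ has $D-1$. This uses $2h(D^2-1)$ paths.

In a path of $A_i$ or $A_i'$, leave only the node on level $i$ unfixed. In a path of $B_j$ or $B_j'$, leave all nodes unfixed and tie them together. Fix every other node of $T$ to $1$ if it has an unfixed descendant, and to $0$ otherwise. Each path in a group now represents an independent binary choice. Let $u_i,u_i',w_j,w_j'$ be the numbers of paths chosen in $A_i,A_i',B_j,B_j'$.

Require $r$ to equal $i(D+h)(D-1)$ at the end of level $i$. Counts measured from the start of a level then differ from $r$ by a constant. On level $i$, require this count to be $0$ modulo $D$ after $A_i$, and $j(D-1)$ modulo $D$ after $B_j'$. These conditions say that $D$ divides $u_i$ and that $w_j+w_j'=D-1$.

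The count after $B_j$ on level $i$ is now $u_i+w_j+(j-1)(D-1)$. Taking $j=i$, we may require $u_i+w_i\equiv0\pmod{D+1}$, which says that $u_i=Dw_i$.

Every $w\in\{0,\dots,D-1\}^h$ occurs on the resulting face, with $u_i'=D(D-1)-u_i$. The count after $B_j$ on level $i$ determines $Dw_i+w_j$, and hence the pair $(w_i,w_j)$. By Proposition 3.1, the $hb$ binary digits of $w$ and all their pairwise products are affine functions on this face. ∎

**Theorem 3.3** *Under a BFO the following hold.*

(i) *For complete binary trees, $\operatorname{xc}(O(T))=n^{\Theta(\log n)}$.*

(ii) *For $h\le n^{1/3}$, the largest value of $\operatorname{xc}(O(T))$ over trees of height $h$ is $n^{\Theta(h)}$.*

(iii) *There are trees with $\operatorname{xc}(O(T))=2^{\Omega(\sqrt n)}$.*

*Proof.* The upper bounds follow from Proposition 2.1 and Theorem 2.2. For the lower bounds, apply Proposition 3.2 and (6). In (i), use the lower half of the levels, with $h$ and $b$ both $\Theta(\log n)$. In (ii), attach $\lfloor n/h\rfloor$ paths of $h$ nodes to the root, attach the remaining nodes as leaves of the root, and take $b=\Theta(\log n)$. In (iii), attach $8h$ paths of $h$ nodes and take $b=1$. ∎

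Part (ii) shows that the exponent in Theorem 2.2 is optimal in the worst case, up to a constant factor.

## 4 A lower bound for every numbered tree

Fix a subtree $S_0$ attaining the maximum in (1). In this section a *component* is a component of $T-S_0$. Let $q=\lfloor\mu^{1/16}\rfloor$ and $d=q^4$. Until the final theorem, assume that $q$ exceeds a sufficiently large absolute constant and that

$$2^q\ge4(n+3).\tag{8}$$

To construct faces, we fix $S_0$ to $1$ and use each component $C$ in one of three ways.

- Choose a connected *tied set* $Z\subseteq C$. Tie its nodes, fix the proper ancestors of its top node to $1$, and fix the rest of $C$ to $0$. This gives one binary variable.
- Choose a *free set* $C\cap I$, where $I$ is an interval. Fix the earlier nodes of $C$ to $1$ and the later ones to $0$. Since $p_j<j$, any initial segment of the free set can be selected.
- Fix all of $C$ to $0$.

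Choices in different components are independent.

Let $\mathcal U$ be the family of sets $U$ with $|\partial U|\le q$ that split at least $\mu-q$ components. By (8), $|\mathcal U|\le2^{q^2}$. By the choice of $S_0$,

$$\text{every decomposition whose sets all have }|\partial U|\le q\text{ contains a member of }\mathcal U.\tag{9}$$

In particular, $\mathcal U$ is not empty. The next proposition shows that either single edges of the components account for a large width, or the components are heavily interleaved.

**Proposition 4.1** *At least one of the following holds.*

(A) *The edges inside components have nonnegative weights, of total at most $1$ in each component, such that every $U\in\mathcal U$ splits edges of total weight at least $q^3$.*

(B) *For some $N$, there is a partition of $V$ into $N$ intervals such that at least $q^{10}N/12$ components each meet at least $d$ of the intervals.*

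*Proof.* Suppose (A) fails. By the minimax theorem, there is a random $U\in\mathcal U$ such that $\sum_C\beta_C<q^3$, where

$$\beta_C=\max_{e\subseteq C}\Pr[U\text{ splits }e]$$

and $\beta_C=0$ if $C$ has no edge. Put $\alpha_C=\Pr[U\text{ splits }C]$. Then $\sum_C\alpha_C\ge\mu-q$.

Discard the components with $\alpha_C<4d\beta_C$ or $\alpha_C<1/n$. They contribute at most $4q^7+1$ to the last sum, so at least $\mu/2$ remains. By (8), the remaining values $\alpha_C$ lie in at most $q$ dyadic ranges. Hence there are $\alpha\in(0,1]$ and a family $\mathcal C$ of at least $\mu/(4q\alpha)$ components with

$$\alpha\le\alpha_C<2\alpha,\qquad \beta_C<\frac{\alpha}{2d}.$$

The numbers $\Pr[i\in\partial U]$ sum to at most $q$. Partition $V$ from left to right into maximal intervals $I$ satisfying

$$\sum_{i:\ i,i+1\in I}\Pr[i\in\partial U]\le\frac{\alpha}{2d}.$$

There are $N\le1+2dq/\alpha\le3dq/\alpha$ intervals, and each is split with probability at most $\alpha/(2d)$.

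Suppose $C\in\mathcal C$ meets fewer than $d$ intervals. Since $C$ is connected, fewer than $d$ of its edges suffice to connect these intervals. If $U$ splits $C$, it splits one of these intervals or one of these edges. This gives $\alpha_C<\alpha$, a contradiction. Finally, $|\mathcal C|\ge\mu N/(12dq^2)\ge q^{10}N/12$. ∎

In case (A) we use randomized rounding [12], with a union bound over cuts as in [8].

**Proposition 4.2** *If (A) holds, then $T$ encodes a graph of treewidth at least $q/7$.*

*Proof.* **Choice of edges.** Independently in each component, choose at most one edge, using the weights as probabilities. By Chernoff's bound, a given $U\in\mathcal U$ splits fewer than $q^3/2$ chosen edges with probability at most $e^{-q^3/8}$. Since $|\mathcal U|\le2^{q^2}$, there is an outcome $E_1$ for which this happens to no $U\in\mathcal U$.

List the endpoints of $E_1$ in increasing order. Call two of them *close* if their ranks in this list differ by at most $6$. Set aside the edges whose own endpoints are close. A set $U\in\mathcal U$ splits at most $6|\partial U|\le6q$ of these edges. Two of the remaining edges *conflict* if they have close endpoints. The conflict graph has maximum degree at most $24$.

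Mark each remaining edge independently with probability $1/2$, and keep the marked edges that conflict with no marked edge. Each edge is kept with probability at least $2^{-25}$. Among the remaining edges split by $U$, we can greedily choose at least $(q^3/2-6q)/625$ at pairwise distance at least $3$ in the conflict graph. These edges are kept independently. Thus $U$ splits more than $q$ kept edges, except with probability $e^{-\Omega(q^3)}$. Fix a set $E_2$ of kept edges for which this holds for all $U\in\mathcal U$.

Let $v_1<\dots<v_m$ be the endpoints of $E_2$. Each gap between $v_i$ and $v_{i+1}$ contains at least six endpoints of $E_1\setminus E_2$. Any $t$ gaps therefore meet at least $3t$ of these edges. By Hall's theorem, we can choose nodes

$$v_i<a_i<b_i<b_i'<v_{i+1},\qquad i=1,\dots,m-1,$$

where the nodes $a_i,b_i,b_i'$ are endpoints of pairwise different edges of $E_1\setminus E_2$. Make each of these nodes a free set, and each edge of $E_2$ a tied set. No component is used twice.

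**The face.** Write $y_i=x_{v_i}$. For $i=1,\dots,m-1$, impose the local conditions

$$r_{a_i}\equiv i-1\pmod2,\qquad r_{v_{i+1}-1}\equiv2y_{i+1}+i-1\pmod4.$$

They force $x_{a_1}=y_1$, and $x_{a_i}=1-y_i$ for $i\ge2$. In both cases $r_{a_i}\equiv2y_i+i-1\pmod4$. The second condition then gives

$$x_{b_i}=x_{b_i'}=y_i+y_{i+1}-2y_iy_{i+1}.$$

Conversely, these formulas extend every assignment of the tied sets to a solution of the conditions. So $T$ encodes the graph $G$ on vertex set $E_2$ in which two distinct edges are adjacent when they contain consecutive endpoints $v_i,v_{i+1}$.

**Treewidth.** Let $w=\operatorname{tw}(G)$, and let $H$ be the path $0,\dots,n$ together with $E_2$. It has maximum degree at most $3$. In a tree decomposition of $G$, replace each vertex by its two endpoints. The other nodes of $H$ lie on subdivided edges or pendant paths. Hence $H$ has a tree decomposition with bags of size at most $2w+3$.

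Make this tree decomposition rooted and binary, with a private leaf bag $\{v\}$ for each $v\in V$. For each bag, take the set $U$ of nodes whose private leaves lie at or below it. The nonempty sets so obtained form a decomposition of $V$.

An edge of $H$ split by $U$ has an endpoint in the corresponding bag. So $U$ splits at most $6w+9$ edges of $H$, and $|\partial U|\le6w+11$. If $6w+11\le q$, then (9) puts one of these sets in $\mathcal U$, contrary to the choice of $E_2$. Therefore $w>(q-11)/6\ge q/7$. ∎

In case (B) the tied sets may be large, and each of them disturbs the counts used to read the others. We use some components to shift the count by more than the total disturbance.

**Proposition 4.3** *If (B) holds, then $T$ encodes a graph of treewidth at least $q$.*

*Proof.* From each component given by (B), take its nodes in the first $d$ intervals that it meets. These sets are connected because $p_j<j$. Call their family $\mathcal Z$.

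The *degree* of an interval is the number of members of $\mathcal Z$ that meet it. The degrees sum to $d|\mathcal Z|$, and their average is at least $q^{14}/12$. Intervals of at least half the average degree contribute at least half of the sum. Grouping them into at most $q$ dyadic ranges, we find a family $\mathcal I$ of intervals with degrees in $[X,2X)$, where

$$X\ge\frac{q^{14}}{48},\qquad |\mathcal Z|\le\frac{4qX|\mathcal I|}{d}.\tag{10}$$

**Windows.** Let $L=5d^2$ and fix $I\in\mathcal I$. For $t\in I$, let $m(t)$ be the $L$-th largest of the numbers

$$|\{v\in Z\cap I:v<t\}|,\qquad Z\in\mathcal Z.$$

This function is nondecreasing. Consider the first node in $I$ of each set that meets $I$. At most $L$ of these nodes have $m(t)=0$. Hence, for one of at most $q$ powers of two $M_I$, the interval

$$J_I=\{t\in I: M_I\le m(t)<2M_I\}$$

meets at least $(X-L)/q\ge X/(2q)$ sets. We call $J_I$ the *window* of $I$.

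The value of $m$ at the first node of $J_I$ gives $L$ sets with at least $M_I$ nodes in $I$ before $J_I$. Call them the *donors* of $I$. The value of $m$ at the last node of $J_I$ shows that fewer than $L$ sets have more than $2M_I$ nodes in $J_I$. Call these *heavy* for $I$.

A *candidate* is a set that is neither a donor nor heavy for any $I\in\mathcal I$. At most $2L|\mathcal I|$ sets are excluded, and each meets at most $d$ windows. By (10), the number of pairs formed by a candidate and a window that it meets is at least

$$|\mathcal I|\Bigl(\frac X{2q}-2Ld\Bigr)\ge\frac{|\mathcal I|X}{4q}.$$

**The graph.** Sample each candidate independently with probability $d/(4X)$. Let $G$ be the bipartite graph joining each sampled set to the windows that it meets. The expected number of edges is at least $|\mathcal I|q^3/16$. By (10), the expected number of vertices is at most $|\mathcal I|(q+1)$. Thus $|E(G)|-q|V(G)|$ has expectation greater than $1$.

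By Chernoff's bound, the probability that some window meets more than $d$ sampled sets is at most $(n+1)e^{-d/6}$. Since $G$ has at most $n$ edges, (8) shows that this event contributes less than $1$ to the expectation. Fix an outcome in which every window meets at most $d$ sampled sets and $|E(G)|>q|V(G)|$. Every graph satisfies $|E(G)|\le\operatorname{tw}(G)|V(G)|$, so $\operatorname{tw}(G)>q$.

**The face.** Make the sampled sets tied. Each $I\in\mathcal I$ has $5d^2$ donors, and each set is a donor of at most $d$ intervals. By Hall's theorem, we can assign to each $I$ exactly $5d$ of its donors, with no donor assigned twice. For a donor assigned to $I$, make its nodes in $I$ before $J_I$ a free set.

Put $R_I=2dM_I$. The window $J_I$ contains at most $R_I$ unfixed nodes, all of them in tied sets. It is preceded, inside $I$, by at least $5dM_I\ge2R_I+3$ free nodes. Impose the local conditions

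$$r_t\not\equiv-1\pmod{R_I+2},\qquad t\in J_I,\ I\in\mathcal I.\tag{11}$$

Since $r_t$ increases in steps of at most one, $\lfloor r_t/(R_I+2)\rfloor$ is constant on $J_I$. Let $y_I\in\{0,1\}$ be its parity, and let $y_Z$ be the common value of the nodes of a tied set $Z$. For $t\in Z\cap J_I$, the product $y_Iy_Z$ is a function of $(r_{t-1},r_t)$. By Proposition 3.1, all coordinates of $\operatorname{COR}(G)$ are affine functions on the face.

It remains to realize every binary vector $y$. Select the tied sets as $y$ prescribes, and process the intervals of $\mathcal I$ from left to right. In $I$, select between $0$ and $2R_I+3$ free nodes so that the count $r$ just before $J_I$ is congruent to $y_I(R_I+2)$ modulo $2(R_I+2)$. This changes no count in an earlier window. Inside $J_I$ the count grows by at most $R_I$, so (11) holds and the parity is $y_I$. Hence $T$ encodes $G$. ∎

We can now prove the main result, for which (8) is no longer assumed.

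**Theorem 4.4** *There is an absolute constant $\gamma>0$ such that every tree numbered with $p_j<j$ satisfies*

$$2^{\gamma\mu^{1/160}}\ \le\ \operatorname{xc}(O(T))\ =\ \max_K\operatorname{xc}(O(T,K))\ \le\ 2(n+3)^{6\mu}.$$

*Proof.* Each $O(T,K)$ is the face of $O(T)$ given by $c_n\le K$, which proves the equality. The upper bound is Theorem 2.2.

If $q$ is sufficiently large and (8) holds, then Propositions 4.1–4.3 show that $T$ encodes a graph of treewidth at least $q/7$. The lower bound follows from (7).

Otherwise $q=\mathcal O(\log(n+1))$. The subtrees $\{0,\dots,i\}$, $i=0,\dots,n$, give affinely independent points. Hence $\operatorname{xc}(O(T))\ge n+1\ge2^{\Omega(q)}$, which is enough. ∎

For any family of numbered trees, it follows that $\operatorname{xc}(O(T))$ is quasi-polynomial exactly when $\mu$ is polylogarithmic, and is $2^{n^{o(1)}}$ exactly when $\mu=n^{o(1)}$. We have not tried to optimize the exponent $1/160$. The theorem does not separate polynomial from quasi-polynomial size, and its lower bound does not address a prescribed $K$ much smaller than $n$.
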